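# The Exact Error Floor of Weighted Counterfactual Regret Minimization, and How to Remove It

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual regret minimization (CFR) without importance correction sees each regret multiplied by a weight that varies over infosets and iterations. For this weighted CFR, which underlies Actor-Critic Hedge, Fu et al. (2022) bound the exploitability by an $O(T^{-1/2})$ term plus a non-vanishing floor, a sum over all infosets. We determine the worst-case floor exactly. For the same algorithm and assumptions, it is $\frac{\Delta}{2}(1-\Gamma_0)$, where $\Delta$ is the payoff range and $\Gamma_0$ is the smallest product of weight ratios along one player's decision path. A matching lower bound holds for weights that are reach probabilities of behavioral policies. We then show that other update rules remove the floor, even when the weights are arbitrary, adversarial and never revealed. A model-free method has expected exploitability $\tilde O(\Delta\sqrt{H|\mathcal S||\mathcal A|/T})$ in games of depth $H$. A model-based method has finite total exploitability, so its average policy converges at rate $O(1/T)$ and the exploitability of its current policy tends to zero.

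## 1 Introduction

Estimating counterfactual regrets from trajectories normally requires dividing by the probability with which the sampling policy reaches an infoset. In long games this probability is tiny. Neural-based Weighted CFR (NW-CFR), introduced by Fu et al. (2022) to justify Actor-Critic Hedge, omits the division. The regret at infoset $s$ is then multiplied by a weight $w_t(s)\in[w_l(s),w_h(s)]$. Their Theorem 1 bounds the exploitability of the average policy by

$$
|\mathcal S|\Delta\sqrt{\frac{\ln|\mathcal A|}{2T}}+\Delta\sum_{s\in\mathcal S}\frac{w_h(s)-w_l(s)}{w_h(s)}. \tag{1}
$$

We call the second term the floor. It grows with the number of infosets, so even slight variation in the weights makes (1) vacuous in a large game. Later methods avoid the floor by keeping the weights constant or forcing them to change slowly (Section 6). In this paper we ask how large the floor really is, and whether it can be avoided with no control over the weights. Our contributions are as follows.

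- For the algorithm and assumptions of (1), we replace the sum over infosets by a quantity that depends on a single path (Theorem 1).
- We prove that the new floor is exact, including its constant, for every sequence of weight ratios along that path (Theorem 2).
- We give two algorithms that see only the weighted regrets and have no floor for any positive weights (Theorems 3 and 4). The second improves the rate from $T^{-1/2}$ to $T^{-1}$ and also controls the current policy.

Like (1), all results concern exact expected updates. Sampling and approximation errors are not analyzed.

## 2 Notations and Background

### 2.1 Imperfect-Information Games and Exploitability

We consider a finite 2-player zero-sum game with perfect recall. Player $p\in\{0,1\}$ has infosets $\mathcal S_p$, and $\mathcal S=\mathcal S_0\cup\mathcal S_1$. The actions at $s$ are $\mathcal A(s)$, and $|\mathcal A|=\max_s|\mathcal A(s)|$. Each player acts at most $H$ times in a play. Under a profile $\pi$, the contribution of $p$ to a reach probability is $f_p^\pi$, and that of the opponent and chance is $f_{-p}^\pi$.

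The infosets of a player form a forest. We write $s^-$ for the parent of $s$, and $s'\preceq s$ if $s'$ is $s$ or an ancestor of $s$. A *sequence* is a pair $(s,a)$ or the empty sequence $\emptyset$, and $\mathrm{ch}(\cdot)$ is the set of own infosets that directly follow it. For a pure policy $\sigma$ of $p$, let $\mathcal S(\sigma)=\{s\in\mathcal S_p:f_p^\sigma(s)=1\}$. Put $M=\max_{p,\sigma}|\mathcal S(\sigma)|\le|\mathcal S|$. Policies are always mixed and averaged in sequence form, so payoffs are bilinear.

Let $\Delta(s)$ be the range of payoffs reachable from $s$, and let $\Delta=\max_s\Delta(s)>0$. Below each decision node that has only chance nodes above it, subtract the smallest reachable payoff from player 0's payoff $u_0$. Set $u_0=0$ on plays without decisions. This changes no regret and no exploitability, and it gives $u_0\in[0,\Delta]$. The numbers $\Delta(s)$ keep their original values. The losses $\ell_0=\Delta-u_0$ and $\ell_1=u_0$ are nonnegative, and the exploitability is

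$$
\epsilon(\pi)=\frac12\Big(\Delta-\sum_p\min_\sigma\ell_p(\sigma,\pi_{-p})\Big). \tag{2}
$$

### 2.2 Weighted CFR

For a sequence $i$ of player $p$, let $c^\pi(i)\ge0$ be the sum of $f_{-p}^\pi(z)\ell_p(z)$ over the terminal nodes $z$ at which the last sequence of $p$ is $i$. The counterfactual losses and regrets are

$$
\begin{gathered}
L^\pi(s,a)=c^\pi(s,a)+\sum_{s'\in\mathrm{ch}(s,a)}L^\pi(s'),\qquad L^\pi(s)=\sum_a\pi(a|s)L^\pi(s,a),\\
r^\pi(s,a)=L^\pi(s)-L^\pi(s,a).
\end{gathered} \tag{3}
$$

Given weights $w_t(s)\in[w_l(s),w_h(s)]\subset(0,1]$, weighted CFR with Hedge plays

$$
\pi_t(a|s)\propto\exp\Big(\eta(s)\sum_{k<t}w_k(s)r^{\pi_k}(s,a)\Big),\qquad \eta(s)=\frac{\sqrt{8\ln|\mathcal A(s)|}}{w_h(s)\Delta(s)\sqrt T}, \tag{4}
$$

and returns the average $\bar\pi$ of $\pi_1,\dots,\pi_T$. If $\Delta(s)=0$, the regrets at $s$ vanish and $\eta(s)$ is immaterial. Fu et al. show that NW-CFR with behavioral policies $\mu_t$ and exact regression targets is (4) with $w_t(s)=f_p^{\mu_t}(s)$.

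Hedge with $n$ actions, rate $\eta$ and per-round range $D$ has regret at most $\ln n/\eta+\eta TD^2/8$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Hence, for every $t\le T$,

$$
\sum_{k\le t}w_k(s)r^{\pi_k}(s,a)\le w_h(s)\Delta(s)\sqrt{T\ln|\mathcal A(s)|/2}. \tag{5}
$$

## 3 The Motivation of a Multiplicative Analysis

The proof of (1) converts weighted regret into unweighted regret at each infoset and pays an additive error every time. Counterfactual losses are nonnegative, however, so weights distort them by a factor. Factors compound along a path, but they do not accumulate across branches. The following lemma expresses this. Its case $\Gamma=1$ is the usual regret decomposition of Zinkevich et al. (2008).

**Lemma 1.** *Let $0\le\Gamma\le1$, and let $\lambda:\mathcal S_p\to[\Gamma,1]$ be nondecreasing from parent to child. For every profile $\pi$ and pure policy $\sigma$ of $p$,*

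$$
\Gamma\,\ell_p(\pi)-\ell_p(\sigma,\pi_{-p})\le\sum_{s\in\mathcal S(\sigma)}\lambda(s)\,r^\pi(s,\sigma(s)).
$$

We apply it after rescaling the weights by factors that do not depend on time. Each player's average loss is then within a factor $1/\Gamma$ of the best-response loss, up to a vanishing term. Since the two losses sum to $\Delta$, this bounds the exploitability.

## 4 Theoretical Properties of Weighted CFR

**Definition 1.** *With the convention $w_t(s^-)=\underline w(s^-)=1$ when $s$ has no parent, let*

$$
\underline w(s)=\underline w(s^-)\min_{t\le T}\frac{w_t(s)}{w_t(s^-)},\qquad
\Gamma=\min_{s}\frac{\underline w(s)}{w_h(s)},\qquad
\Gamma_0=\min_s\prod_{s'\preceq s}\frac{w_l(s')}{w_h(s')}.
$$

**Theorem 1.** *For all weights $w_t(s)\in[w_l(s),w_h(s)]$, we have $\Gamma_0\le\Gamma\le1$, and algorithm (4) satisfies*

$$
\epsilon(\bar\pi)\le M\Delta\sqrt{\frac{\ln|\mathcal A|}{2T}}+\frac\Delta2(1-\Gamma)
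\le M\Delta\sqrt{\frac{\ln|\mathcal A|}{2T}}+\frac\Delta2(1-\Gamma_0). \tag{6}
$$

Since $1-\prod_j\gamma_j\le\sum_j(1-\gamma_j)$ for $\gamma_j\in[0,1]$, the new floor is at most half of what a single path contributes to the old one. Thus (6) implies (1). For a sense of scale, take $10^{74}$ infosets and $H=40$, the figures Fu et al. report for 1-on-1 Mahjong. If every ratio $w_l/w_h$ is $0.999$, the floor in (1) is $10^{71}\Delta$, while that in (6) is below $0.02\Delta$.

For NW-CFR, the finer quantity $\Gamma$ gives a bound in terms of action probabilities.

**Corollary 1.** *Suppose $\rho\,\bar\mu(a|s)\le\mu_t(a|s)\le\bar\mu(a|s)$ for fixed numbers $\rho,\bar\mu(a|s)\in(0,1]$. Let $w_h(s)$ be the product of $\bar\mu$ over the own moves leading to $s$. Then the floor of NW-CFR is at most $\frac\Delta2(1-\rho^{H-1})$.*

The floor in (6) cannot be lowered.

**Theorem 2.** *Let $\gamma_1,\dots,\gamma_J\in(0,1]$ and $\delta>0$. There are a game with $H=J+2$ and bounds $w_l,w_h$, all independent of $T$, with the following properties.*

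1. *Each player has $J$ consecutive infosets whose ratios $w_l/w_h$ are $\gamma_1,\dots,\gamma_J$, and $w_l=w_h$ elsewhere. Thus $\Gamma_0=\prod_j\gamma_j$.*
2. *For every large $T$, there are behavioral policies with $w_t(s)=f_p^{\mu_t}(s)\in[w_l(s),w_h(s)]$ under which (4) has*
$$
\epsilon(\bar\pi)\ge\frac\Delta2(1-\Gamma_0)-\delta\Delta .
$$

Both the factor $1/2$ and the compounding along a path are therefore necessary. In particular, NW-CFR can fail to converge under arbitrarily small variation of the behavioral policy. The proofs are in Appendices A and B.

## 5 Removing the Floor for Arbitrary Weights

By Theorem 2, convergence requires a different update. Known weights could be divided out, so we consider weights that are hidden. At each iteration the learner submits a profile $\pi_t$ and receives $w_t(s)r^{\pi_t}(s,a)$ for all $s,a$. The weights are any positive numbers and may depend on the whole run. The learner knows the two infoset forests, but not the payoffs or the chance probabilities.

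Both algorithms below use only

$$
a^\pi(s)=\text{the first maximizer of }r^\pi(s,\cdot),
$$

which no positive weight can change.

### 5.1 A Model-Free Method

Fix the opponent's policy $\pi_{-p}$. Start from any pure $\sigma$, and replace $\sigma(s)$ by $a^{(\sigma,\pi_{-p})}(s)$ at all own infosets, $H$ times. By induction on (3), after $i$ iterations $\sigma$ is optimal at every infoset with at most $i$ own decisions remaining. So $H$ iterations give a best response. Their values stay hidden, so we stabilize best responses by randomly reweighting the opponent's history.

> **Algorithm 1.** Choose any pure policies $\sigma_{0,1},\sigma_{1,1}$. For $k=2,\dots,K$, each player $p$ independently does the following.
> 1. Draw fresh independent $\xi_1,\dots,\xi_{k-1}$ with density proportional to $x^3e^{-4x}$ on $x>0$.
> 2. Mix $\sigma_{-p,1},\dots,\sigma_{-p,k-1}$ in proportion to these numbers.
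> 3. Use $H$ iterations to find a pure best response $\sigma_{p,k}$ to the mixture.
>
> Return the uniform average $\bar\sigma$ of the $K$ profiles.

**Theorem 3.** *Let $d\le1+|\mathcal S||\mathcal A|$ be the smaller of the players' numbers of sequences. For arbitrary positive weights, Algorithm 1 uses at most $T=2HK$ iterations, and*

$$
\mathbb E\,\epsilon(\bar\sigma)\le20\Delta\sqrt{\frac{Hd\ln(1+dT)}{T}}.
$$

This bound has no floor. It is also smaller than the first term of (1) when $|\mathcal S|$ is large compared with $H|\mathcal A|\ln(dT)$.

### 5.2 A Model-Based Method

Write $u_0=x^\top Uy$ in sequence form, and let $N$ be the number of entries of $U$. We treat matrices of this shape as vectors in $\mathbb R^N$. For any such $W$, define $r_W^\pi$ by (3), with $c^\pi=-Wy$ for player 0 and $c^\pi=W^\top x$ for player 1. Then $r_W^\pi$ is linear in $W$, and $r_U^\pi=r^\pi$.

We say that $\pi$ *solves* $W$ if $r_W^\pi(s,a)\le0$ for all $s,a$. Such a profile exists and can be computed without feedback (Appendix D). The algorithm solves an estimate of $U$ and uses the observed maximizers to correct the estimate. Its last step is the variable-metric update of Cai et al. (2026), written with a free exponent.

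> **Algorithm 2.** Fix $\theta\in(0,1]$. Set $\tau=\theta/(4N)$, $W_1=0$ and $P_1=I_N$. For $t=1,2,\dots$:
> 1. Submit a profile $\pi_t$ that solves $W_t$.
> 2. Define $g_t\in\mathbb R^N$ by $\langle W,g_t\rangle=\frac1{2H\sqrt N}\sum_s r_W^{\pi_t}(s,a^{\pi_t}(s))$ for all $W$. Let $\kappa_t=(g_t^\top P_t^{-1}g_t)^{1/2}$.
> 3. If $g_t=0$, change nothing. Otherwise set $P_{t+1}=P_t+\tau\kappa_t^{\theta-2}g_tg_t^\top$ and $W_{t+1}=W_t+\tau\kappa_t^{\theta-1}P_{t+1}^{-1}g_t$.

**Theorem 4.** *For arbitrary positive weights, Algorithm 2 with $\theta=1$ satisfies*

$$
\sum_{t=1}^\infty\epsilon(\pi_t)\le14HN^2\Delta .
$$

*Consequently $\epsilon(\pi_t)\to0$, and $\epsilon(\bar\pi)\le14HN^2\Delta/T$ for every $T$. If instead $T\ge100N^2$ and $\theta=10N/\sqrt T$, then the observable index $\hat t\in\arg\min_{t\le T}\kappa_t$ satisfies*

$$
\epsilon(\pi_{\hat t})\le\tfrac32HN\Delta\,e^{-\sqrt T/(10N)}.
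$$

Each iteration solves a linear program and updates an $N\times N$ matrix. The theorem shows what weighted regrets suffice for, but the method is not practical at the scale of Mahjong. The proofs of Theorems 3 and 4 are in Appendices C and D.

## 6 Related Work

Monte Carlo CFR (Lanctot et al., 2009) divides out known sampling weights. That paper also replaces $|\mathcal S|$ by a smaller structural constant, so the novelty in (6) is the second term. ESCHER (McAleer et al., 2023) and LocalOMD (Fiegel et al., 2024) obtain $\tilde O(T^{-1/2})$ rates without importance sampling over action sequences. They use a fixed sampling policy, which is the case $\Gamma=1$. QFR (Liu et al., 2025) allows time-varying multipliers that are bounded and change slowly, and proves best-iterate convergence to a regularized equilibrium. These methods handle sampling noise, which we do not, but they do not cover arbitrary weights.

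Rates of order $1/T$ are classical for exact, unweighted gradients (Hoda et al., 2010), with much better constants than in Theorem 4. Scale-invariant dynamics (Tsuchiya et al., 2026) adapt to an unknown payoff scale that is fixed over time. Here the scale may change at every infoset in every iteration.

The closest work to Algorithm 1 is sampled fictitious play (Li & Tewari, 2018). It uses Bernoulli subsampling and has regret $O(n^2\sqrt{K\log\log K})$ with $n$ pure policies, where $n$ can be exponential in $|\mathcal S|$. Our smooth weights, in the spirit of the Bayesian bootstrap (Rubin, 1981), replace $n^2$ by $\sqrt d$ up to logarithms. Goldberg & Marmolejo-Cossío (2018) compute equilibria of bimatrix games from polynomially many best-response queries when one player has a constant number of actions.

Algorithm 2 draws on online inverse optimization (Bärmann et al., 2017; Gollapudi et al., 2021). The self-normalized update and the trace-power potential are due to Cai et al. (2026). Our contribution there is the reduction from equilibrium finding with weighted counterfactual regrets to their cutting-plane problem.

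## 7 Conclusions

The worst-case floor of weighted CFR with Hedge is $\frac\Delta2(1-\Gamma_0)$. It is governed by one decision path, whatever the number of infosets. The same feedback supports convergence at rate $1/T$ under a different update, with no assumption on the weights beyond positivity. Whether that rate can be achieved at the per-iteration cost of CFR remains open.

## A The Upper Bound

### A.1 Proof for Lemma 1

All $c^\pi$ and $L^\pi$ are nonnegative. By (3) and the assumptions on $\lambda$, each $s\in\mathcal S(\sigma)$ satisfies

$$
\lambda(s)L^\pi(s)\le\lambda(s)r^\pi(s,\sigma(s))+c^\pi(s,\sigma(s))+\sum_{s'\in\mathrm{ch}(s,\sigma(s))}\lambda(s')L^\pi(s').
$$

Since $\ell_p(\pi)=c^\pi(\emptyset)+\sum_{s\in\mathrm{ch}(\emptyset)}L^\pi(s)$, we also have

$$
\Gamma\ell_p(\pi)\le c^\pi(\emptyset)+\sum_{s\in\mathrm{ch}(\emptyset)}\lambda(s)L^\pi(s).
$$

Add all these inequalities. Each term $\lambda(s)L^\pi(s)$ occurs once on each side, and the terms $c^\pi$ sum to $\ell_p(\sigma,\pi_{-p})$. ∎

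### A.2 Proof for Theorem 1

We have $\min_t w_t(s)/w_t(s^-)\ge w_l(s)/w_h(s^-)$, reading $w_h(s^-)=1$ at a root. Multiplying along a path gives $\Gamma\ge\Gamma_0$.

By Definition 1 and induction,

$$
\frac{w_t(s)}{\underline w(s)}\ge\frac{w_t(s^-)}{\underline w(s^-)}\ge1 .
$$

In particular $\Gamma\le1$. Also $\Gamma/\underline w(s)\le1/w_h(s)$. Hence $\lambda_t(s)=\Gamma w_t(s)/\underline w(s)$ lies in $[\Gamma,1]$ and is nondecreasing along paths. By (5),

$$
\sum_{t\le T}\lambda_t(s)r^{\pi_t}(s,a)\le\Delta\sqrt{T\ln|\mathcal A|/2}.
$$

Apply Lemma 1 to $(\pi_t,\lambda_t)$ and average over $t$. For every pure $\sigma$,

$$
\frac\Gamma T\sum_{t\le T}\ell_p(\pi_t)-\ell_p(\sigma,\bar\pi_{-p})\le M\Delta\sqrt{\frac{\ln|\mathcal A|}{2T}}.
$$

Take $\sigma$ to be a best response and sum over both players. Then $\ell_0+\ell_1=\Delta$ and (2) give (6). ∎

### A.3 Proof for Corollary 1

Root infosets have weight 1. For $s\in\mathrm{ch}(s^-,a)$ we have $w_t(s)/w_t(s^-)=\mu_t(a|s^-)\ge\rho\bar\mu(a|s^-)$. At most $H-1$ own moves precede $s$, so $\underline w(s)\ge\rho^{H-1}w_h(s)$. ∎

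## B Proof for Theorem 2

In the game below, the players cycle in matching pennies. Each has a chain of outside options whose last member is profitable. The weights make every step along the chain look unprofitable.

### B.1 The Game and the Weights

Put $\gamma_0=\alpha_0=1$ and $\alpha_{j+1}=\gamma_j\alpha_j$ for $0\le j\le J$, so that $\alpha_{J+1}=\Gamma_0$. Choose $\beta>0$ with $B:=(J+2)\beta\le\min\{1/2,\delta/3\}$. Put $\zeta=\Gamma_0\beta/8$, choose $R>0$ with $\tanh R\ge1-\zeta$, and put $D=(4R+1)/\zeta$. Fix an integer $m$ with $\ln m\ge2D+R+7$. An integer $n$ will be chosen last.

Player 0 and then player 1 move through the following tree, without observing each other.

- The root $o$ has $n$ actions *stay* and one action *go*.
- Each *stay* leads to a *coin* infoset, with $m$ actions labeled $+1$ and one labeled $-1$.
- *Go* leads to $s_0$. At $s_j$, for $0\le j\le J$, the player takes *exit $j$* or goes on to $s_{j+1}$. Here $s_{J+1}$ stands for *exit $J+1$*.

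The two losses sum to 1. If both players choose coins, player 0 loses 1 when the labels differ and 0 otherwise. If both exit, each loses $1/2$. A player who takes exit $j$ against coin $\xi$ loses

$$
e_j(\xi)=(j+1)\beta+\alpha_j\frac{1+(-1)^j\xi}{2}.
$$

We use these losses without normalizing them, so (2) holds with 1 in place of $\Delta$. They lie in $[-B,1+B]$, and $1\le\Delta\le1+2B$. Every $\Delta(s)$ is positive and independent of $m$ and $n$, and all coin infosets have the same $\Delta(s)$. Write $\eta(s)w_h(s)=\nu(s)/\sqrt T$. Only $\nu(o)=\Theta(\sqrt{\ln(n+1)})$ depends on $n$.

Give $o$ the constant weight 1 and each coin infoset the constant weight $1/(2n)$. All coin infosets of $p$ then carry the same policy. Let $b_{p,t}$ be its mean label. Let $q_{p,t}$ be the probability of *go* at $o$, and put $q_t=\max_pq_{p,t}$.

For player $p$, let $\chi_t$ be the sign of $b_{-p,t}$, taken as $+1$ at zero. Set

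$$
\omega_{t,j}=\begin{cases}\gamma_j&\text{if }\chi_t=(-1)^j,\\1&\text{otherwise,}\end{cases}
\qquad w_t(s_j)=2^{-j-1}\alpha_j\,\omega_{t,j}.
$$

Take $w_h(s_j)=2^{-j-1}\alpha_j$ and $w_l(s_j)=\gamma_jw_h(s_j)$, which gives property 1. Since $w_t(s_0)=1/2$ and $w_t(s_{j+1})/w_t(s_j)\le1/2$ for $j<J$, these weights are the reach probabilities of a behavioral policy.

Under (4), $b_{p,t}=\tanh X_{p,t}$, where $X_{p,1}=\frac12\ln m$ and

$$
X_{0,t+1}=X_{0,t}+h(b_{1,t}+\vartheta_{0,t}),\qquad X_{1,t+1}=X_{1,t}-h(b_{0,t}+\vartheta_{1,t}). \tag{7}
$$

Here $h=\nu(\text{coin})/(2\sqrt T)$, and $|\vartheta_{p,t}|\le2q_t$ accounts for the opponent's exits. Assume $T$ is large enough that $h\le1$.

### B.2 The Dynamics

We prove by induction on $t\le T$ that

$$
q_k\le\tfrac18\ \text{ for all }k\le t,\qquad h\sum_{k\le t}q_k\le1. \tag{8}
$$

This is vacuous for $t=0$. Assume it for $t$, and let $0\le i\le t$. Below, $C$ denotes constants that may depend on the $\gamma_j$, $\beta$, $R$ and $m$, but not on $n,i,t,T$.

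**Step 1: the coins are balanced.** We use the energy $E_k=\sum_p\ln\cosh X_{p,k}$, as in Bailey & Piliouras (2018). By (7), the first-order term of $E_{k+1}-E_k$ has absolute value at most $4hq_k$. The Taylor remainder lies in $[0,2h^2]$, because $0\le(\ln\cosh)''\le1$ and each step is at most $5h/4$. Hence

$$
E_1-4\le E_k\le E_1+4+2h^2T\qquad(k\le t+1).
$$

Using $|x|-\ln2\le\ln\cosh x\le|x|$, we get

$$
2D+R+1\le|X_{0,k}|+|X_{1,k}|\le C. \tag{9}
$$

Summing (7) now gives

$$
\Big|\sum_{k\le i}b_{p,k}\Big|\le C\sqrt T. \tag{10}
$$

**Step 2: the coins are nearly deterministic.** Cut $\{1,\dots,i\}$ into windows of $\lceil D/h\rceil$ iterations, the last possibly shorter. Suppose $|X_{p,k}|\le R$ at some time in a window. Then $|X_{-p,k}|\ge2D+1$ by (9). Steps are at most $2h$, so throughout the window $X_{-p}$ keeps its sign and has absolute value at least 1.

In that window $X_p$ is therefore monotone, with steps at least $h(\tanh1-1/4)\ge h/2$. It lies in $[-R,R]$ for at most $4R/h+1\le\zeta D/h$ iterations. There are at most $ih/D+1$ windows, and $1-|b_{p,k}|\le\zeta$ whenever $|X_{p,k}|>R$. Thus

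$$
\sum_{k\le i}(1-|b_{p,k}|)\le2\zeta i+C\sqrt T. \tag{11}
$$

**Step 3: each chain infoset exits.** Fix $p$, and write $b_k=b_{-p,k}$ and $L_k=L^{\pi_k}$. The counterfactual loss of exit $j$ is

$$
e_{j,k}=(1-q_{-p,k})e_j(b_k)+q_{-p,k}/2 .
$$

It differs from $e_j(b_k)$ by at most $q_k$, and from $e_j(\chi_k)$ by at most $q_k+(1-|b_k|)/2$.

If $\chi_k=(-1)^j$, then $\omega_{k,j}(e_j(\chi_k)-e_{j+1}(\chi_k))$ equals $\alpha_{j+1}-\gamma_j\beta$. Otherwise it equals $-\alpha_{j+1}-\beta$. In both cases it is at most $(-1)^j\alpha_{j+1}\chi_k-8\zeta$. Therefore

$$
\omega_{k,j}(e_{j,k}-e_{j+1,k})\le(-1)^j\alpha_{j+1}b_k-8\zeta+2(1-|b_k|)+2q_k .
$$

By (8), (10) and (11),

$$
\sum_{k\le i}\omega_{k,j}(e_{j,k}-e_{j+1,k})\le-4\zeta i+C\sqrt T. \tag{12}
$$

We claim, by downward induction on $j$, that

$$
\sum_{k\le t}|L_k(s_j)-e_{j,k}|\le C\sqrt T. \tag{13}
$$

For $j=J+1$ the left side is zero. Suppose (13) holds for $j+1$. By (12), the log-odds of going on at $s_j$ at time $i+1$ satisfy

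$$
\frac{\nu(s_j)}{\sqrt T}\sum_{k\le i}\omega_{k,j}\big(e_{j,k}-L_k(s_{j+1})\big)\le C-\frac{4\zeta\nu(s_j)\,i}{\sqrt T}.
$$

Summing a geometric series, the probabilities of going on at times $1,\dots,t$ total at most $C\sqrt T$. Since $|L_k(s_j)-e_{j,k}|$ is at most twice that probability at time $k$, (13) follows for $j$.

**Step 4: the root stays.** By (8), (10) and (13),

$$
\sum_{k\le i}L_k(s_0)\ge(\tfrac12+\beta)i-C\sqrt T .
$$

A fair coin loses at most $1/2+q_k$. The coin weights are constant, so (5) gives $\sum_{k\le i}L_k(\text{coin})\le i/2+C\sqrt T$. As there are $n$ actions *stay*,

$$
q_{i+1}\le\frac{e^{C\nu(o)}}{n}\exp\Big(-\frac{\beta\nu(o)\,i}{\sqrt T}\Big)\qquad(0\le i\le t).
$$

Hence

$$
h\sum_{k\le t+1}q_k\le\frac{e^{C\nu(o)}}n\Big(1+\frac{\nu(\text{coin})}{2\beta\nu(o)}\Big).
$$

Because $\nu(o)=\Theta(\sqrt{\ln(n+1)})$, both bounds tend to zero as $n\to\infty$, uniformly in $t$ and $T$. A single large $n$ therefore gives (8) for $t+1$, which completes the induction.

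### B.3 The Exploitability

By (8) and (10) at time $T$, exit $J+1$ loses at most $B+\Gamma_0/2+C/\sqrt T$ against the opponent's average policy. This holds for both players. Using $\Delta\le1+2B$,

$$
\epsilon(\bar\pi)\ge\frac{1-\Gamma_0}2-B-\frac C{\sqrt T}\ge\frac\Delta2(1-\Gamma_0)-2B-\frac C{\sqrt T}.
$$

Since $B\le\delta/3$ and $\Delta\ge1$, property 2 holds for large $T$. ∎

## C Proof for Theorem 3

We first prove a regret bound. The argument combines perturbed-leader stability (Kalai & Vempala, 2005), a barycentric spanner (Awerbuch & Kleinberg, 2008) and the standard determinant potential.

**Lemma 2.** *Let $g_1,\dots,g_K$ be functions from a finite set to $[0,1]$ that span a space of dimension at most $d$. Let $S_k=\sum_{i\le k}\xi_ig_i$, with independent $\xi_i$ distributed as in Algorithm 1. Let $\sigma_k$ be a maximizer of $S_{k-1}$, chosen as a measurable function of $\xi_1,\dots,\xi_{k-1}$. Then*

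$$
\max_\sigma\sum_kg_k(\sigma)-\sum_k\mathbb E\,g_k(\sigma_k)\le10\sqrt{2dK\ln(1+dK)}.
$$

*Proof.* We have $\mathbb E\xi=1$ and $\mathbb E\xi^2=5/4$. The density of $\xi$ is continuously differentiable on $\mathbb R$, and its score $3/\xi-4$ has mean 0 and variance 8. So the joint density $Q$ of independent copies satisfies, for every shift $u$,

$$
\int|Q(\xi-u)-Q(\xi)|\,d\xi\le\int|\langle\nabla Q,u\rangle|\,d\xi\le\sqrt8\,\|u\|_2. \tag{14}
$$

We may assume that the span has dimension exactly $d\ge1$. Choose a basis of maximal volume among the $g_k$. By Cramer's rule, each $g_k$ has coordinates $z_k\in[-1,1]^d$. Put

$$
V_k=I/d+\sum_{i\le k}z_iz_i^\top,\qquad \rho_k^2=z_k^\top V_{k-1}^{-1}z_k .
$$

Fix $k$. Let $v=V_{k-1}^{-1}z_k$, and let $c_i=z_i^\top v$ for $i<k$. Then $z_k=v/d+\sum_{i<k}c_iz_i$ and $\rho_k^2=\|v\|_2^2/d+\|c\|_2^2$. With $\tilde g=\sum_{i<k}c_ig_i$, it follows that

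$$
\|c\|_2\le\rho_k,\qquad\|g_k-\tilde g\|_\infty\le\|v\|_1/d\le\rho_k .
$$

Suppose $\rho_k\le1$. For a function $S$, let $\psi(S)$ be the smallest value of $\tilde g$ on the maximizers of $S$. Then $|\psi|\le2$, and

$$
\max S_k-\max S_{k-1}\le\xi_k\rho_k+\xi_k\,\psi(S_{k-1}+\xi_k\tilde g).
$$

Adding $\xi_k\tilde g$ to $S_{k-1}$ shifts $(\xi_i)_{i<k}$ by $\xi_kc$. By (14),

$$
\mathbb E[\psi(S_{k-1}+\xi_k\tilde g)\mid\xi_k]\le\mathbb E\psi(S_{k-1})+2\sqrt8\,\xi_k\rho_k .
$$

Also $\psi(S_{k-1})\le g_k(\sigma_k)+\rho_k$. Since $2+2\sqrt8\cdot\frac54<10$, we obtain

$$
\mathbb E\max S_k-\mathbb E\max S_{k-1}\le\mathbb E\,g_k(\sigma_k)+10\min\{1,\rho_k\}. \tag{15}
$$

If $\rho_k>1$, then (15) still holds, because its left side is at most 1.

Sum (15) over $k$. Jensen's inequality gives $\mathbb E\max S_K\ge\max_\sigma\sum_kg_k(\sigma)$. Finally,

$$
\sum_k\min\{1,\rho_k^2\}\le2\sum_k\ln(1+\rho_k^2)=2\ln\frac{\det V_K}{\det V_0}\le2d\ln(1+dK),
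$$

by the AM–GM inequality and $\operatorname{tr}V_K\le1+dK$. The Cauchy–Schwarz inequality finishes the proof. ∎

For the theorem, fix $p$ and let $g_k(\sigma)=\ell_{-p}(\sigma,\sigma_{-p,k})/\Delta$. By bilinearity in sequence form, these functions span a space of dimension at most $d$. Apply Lemma 2 to each realized sequence $g_1,\dots,g_K$. It bounds the regret of the conditional distributions of the $\sigma_{p,k}$ given the earlier rounds.

Given the earlier rounds, $\sigma_{p,k}$ and $\sigma_{-p,k}$ are independent, because the draws are fresh and the weights affect no choice. Hence the same bound holds for the expected regret of the realized policies. The exploitability of $\bar\sigma$ is the sum of the two players' regrets divided by $2K$, so

$$
\mathbb E\,\epsilon(\bar\sigma)\le10\Delta\sqrt{2d\ln(1+dK)/K}.
$$

Substituting $K=T/(2H)$ gives the theorem. ∎

## D Proof for Theorem 4

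**Solving $W$.** Find a saddle point of $x^\top Wy$ over the two sequence-form polytopes by linear programming. Use the induced policy at infosets with positive own reach. At the other infosets, choose actions of least counterfactual loss from the leaves upward. This leaves $x$ and $y$ unchanged and makes the regrets at those infosets nonpositive. At an infoset with positive own reach, switching to $a$ gains $f_p^\pi(s)r_W^\pi(s,a)$, so the regrets are nonpositive there too.

**The reduction.** The coefficient of $W_{ij}$ in $r_W^\pi(s,a)$ is an opponent reach probability times a difference of two probabilities, so it lies in $[-1,1]$. It vanishes unless $s$ lies on the path of sequence $i$ or of sequence $j$, and there are at most $2H$ such infosets. Hence $\|g_t\|_2\le1$, and $\kappa_t\le1$ because $P_t\succeq I$.

The entries of $U$ are nonnegative, and each is at most the payoff of a pure profile that plays its two sequences. Thus $U^*=U/(\Delta\sqrt N)$ has norm at most 1.

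Lemma 1 with $\Gamma=1$, together with $\max_ar^\pi(s,a)\ge0$, gives $2\epsilon(\pi)\le\sum_sr^\pi(s,a^\pi(s))$. Since $\pi_t$ solves $W_t$, we have $\langle W_t,g_t\rangle\le0$. Therefore

$$
v_t:=\langle U^*-W_t,g_t\rangle\ge\frac{\epsilon(\pi_t)}{HN\Delta}\ge0. \tag{16}
$$

It remains to bound $v_t$. The next two steps follow the method of Cai et al. (2026). Iterations with $g_t=0$ have $v_t=\kappa_t=0$ and can be skipped.

**The trace potential.** The function $F(P)=\operatorname{tr}P^{-\theta/2}$ is convex on positive definite matrices, so

$$
\begin{aligned}
F(P_t)-F(P_{t+1})&\ge\frac{\theta\tau}2\kappa_t^{\theta-2}\,g_t^\top P_{t+1}^{-1-\theta/2}g_t\\
&\ge\frac{\theta\tau}2\kappa_t^{\theta-2}\big(g_t^\top P_{t+1}^{-1}g_t\big)^{1+\theta/2}\ \ge\ \frac{\theta\tau}3\kappa_t^{2\theta}.
\end{aligned}
$$

The second inequality is Jensen's in an eigenbasis of $P_{t+1}$, using $\|g_t\|_2\le1$. The third uses $g_t^\top P_{t+1}^{-1}g_t=\kappa_t^2/(1+\tau\kappa_t^\theta)\ge\frac45\kappa_t^2$ and $(4/5)^{3/2}>2/3$. Since $F(P_1)=N$,

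$$
\sum_t\kappa_t^{2\theta}\le\frac{12N^2}{\theta^2}=\frac3{4\tau^2}. \tag{17}
$$

**The distance potential.** Let $\Phi_t=(U^*-W_t)^\top P_t(U^*-W_t)$. Then $\Phi_1\le1$ and $v_t\le\kappa_t\sqrt{\Phi_t}$. Expanding the update gives

$$
\begin{aligned}
\Phi_{t+1}&\le\Phi_t+\tau\kappa_t^{\theta-2}v_t^2-2\tau\kappa_t^{\theta-1}v_t+\tau^2\kappa_t^{2\theta}\\
&\le\Phi_t-\tau\kappa_t^{\theta-1}v_t\big(2-\sqrt{\Phi_t}\big)+\tau^2\kappa_t^{2\theta}.
\end{aligned}
$$

By (17) and induction, $\Phi_t\le7/4$ for all $t$. Hence $v_t\le\frac32\kappa_t$ and $2-\sqrt{\Phi_t}\ge\frac12$. Since $\kappa_t^{\theta-1}\ge1$, telescoping gives

$$
\sum_tv_t\le\frac7{2\tau}=\frac{14N}\theta .
$$

**The two bounds.** With $\theta=1$, this and (16) bound the total exploitability. The bound for $\bar\pi$ follows because $\epsilon$ is convex in sequence form. With $\theta=10N/\sqrt T$, (17) gives $\kappa_{\hat t}^{2\theta}\le0.12<e^{-2}$, so $\kappa_{\hat t}\le e^{-1/\theta}$. The last claim follows from (16) and $v_{\hat t}\le\frac32\kappa_{\hat t}$. ∎
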